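# ROBUST SOLVABILITY VERIFICATION OF LINEAR ALGEBRAIC EQUATIONS OVER FIXED DIRECTED NETWORKS WITH THE FEWEST VERDICT CHANGES

Claude

*Autonomous unpublished manuscript*

We study a linear algebraic equation $Ax=b$ whose columns are divided among the agents of a fixed, strongly connected directed network. Each agent knows the network size and its own out-degree. We give a continuous-time algorithm that converges exponentially to a least squares solution from any initial condition. Without further communication, each agent also maintains a verdict, "solvable" or "unsolvable". The verdict is correct after an explicit finite time and changes at most $\operatorname{rank}A+\operatorname{rank}[A,b]$ times, whatever the network size, the conditioning of $A$, and the initial condition. This count is optimal in the worst case among all verifiers, even centralized ones, whose late verdicts survive sufficiently small perturbations of the data.

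*Keywords:* multi-agent network, linear algebraic equation, least squares solution, solvability verification, directed graph, mind changes

*Classification:* 15A06, 93D20, 68W15

## 1. INTRODUCTION

When the data of a linear equation are spread over a network, no agent can tell from its own share whether the equation is consistent. A distributed solver should therefore return a least squares solution and also report whether that solution is exact.

The first task has a large literature; see [11] for an account of continuous-time methods. Exponentially convergent least squares solvers are known for row partitions [12, 14] and for finer partitions [3], and unbalanced directed networks are treated in [8, 14].

Less is known about the second task. Yang and Tang [13] gave an exponentially convergent algorithm for row partitions on undirected networks that discovers inconsistency asymptotically. Zeng and Cao [15, Theorem 4.4] treated column partitions on connected undirected networks of known size. Their algorithm has Lyapunov stable equilibria and converges to a least squares solution from any initial condition, and each agent holds a variable tending to the residual. The equation is solvable exactly when this limit is zero. No rule is given for reaching a verdict at a finite time. The finite-time method of [14], stated for row partitions of full column rank, recovers a limit by testing exactly whether a Hankel matrix is singular. An arbitrarily small error can alter the outcome of such a test.

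The difficulty is that a slowly decreasing residual looks, for a long time, like one with a nonzero limit. An agent that cannot make exact zero tests must sometimes revise its verdict. This paper determines how many revisions are needed. The contributions are the following.

1) We obtain the conclusions of [15, Theorem 4.4] on every fixed strongly connected digraph, provided that agents know the network size and their out-degrees. Each agent recovers the residual up to a positive factor that it can compute. Convergence is exponential, and agents transmit two vectors instead of four.

2) Under the same assumptions, we give a local rule whose verdict is correct after an explicit finite time and changes at most $\operatorname{rank}A+\operatorname{rank}[A,b]$ times. The rule needs no bound on the data or on the initial condition. For solvable equations, the time bound is independent of $b$ and of the initial condition.

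3) We show that, for every possible value of this rank sum, no robust verifier (Definition 3.1) can guarantee fewer changes.

The second item is the main result. To our knowledge, no earlier distributed solver comes with a bound on the number of verdict changes. Counting such "mind changes" goes back to Putnam [7] and is standard in computable analysis [1]. The lower bound adapts the nested perturbation argument of that field, used for matrix rank by Ziegler [16].

Section 2 collects preliminaries, and Section 3 states the problem. Section 4 contains the algorithm and the proofs. Section 5 works out an example, and Section 6 concludes.

## 2. MATHEMATICAL PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $(\cdot)^*$ for the conjugate transpose, and $\otimes$ for the Kronecker product.

Let $\mathcal G$ be a strongly connected digraph on $\{1,\dots,n\}$, $n\ge2$. Put $a_{i,j}=1$ if agent $i$ receives from agent $j\ne i$, and $a_{i,j}=0$ otherwise. The out-degree of $j$ is $d_j=\sum_i a_{i,j}$. Define
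$$L_n=\operatorname{diag}\{d_1,\dots,d_n\}-[a_{i,j}],\qquad L=L_n\otimes I_m .$$
Then $1_n^{\mathrm T}L_n=0$. By the Perron–Frobenius theorem, $\ker L_n$ is spanned by a positive vector $p$ with $\sum_ip_i=1$. Thus
$$d_ip_i=\sum_ja_{i,j}p_j.\tag{1}$$

Fix a number $\underline p$ with $0<\underline p\le\min_ip_i$, and set
$$\mu=\underline p/(2n).$$
The choice $\underline p=n^{-n}$ is always valid, because $\max_ip_i\ge1/n$ and (1) gives $p_i\ge p_j/n$ whenever $a_{i,j}=1$. If $\mathcal G$ is undirected or balanced, then $p_i=1/n$, and we may take $\underline p=1/n$.

On $\mathbb C^{nm}$, with blocks $u_i\in\mathbb C^m$, we use the inner product $\langle u,u'\rangle=\sum_iu_i^*u_i'/p_i$ and its norm $|u|$. Let
$$\mathcal D=\Big\{u:\sum_iu_i=0\Big\}=\operatorname{range}L,\qquad u^\perp=u-p\otimes\sum_iu_i .$$
The orthogonal complement of $\mathcal D$ is $\ker L=\{p\otimes f:f\in\mathbb C^m\}$, and $u^\perp$ is the orthogonal projection of $u$ onto $\mathcal D$. Also $|p\otimes f|=\|f\|$, $\|u_i\|\le\sqrt{p_i}\,|u|$, and $\|u\|\le|u|$.

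The first lemma is a standard Dirichlet form estimate.

**Lemma 2.1.** For all $u\in\mathbb C^{nm}$, $\operatorname{Re}\langle u,Lu\rangle\ge\mu|u^\perp|^2$ and $|Lu|\le2n|u^\perp|$.

*Proof.* Write $u_i=p_if_i$. By (1), $(Lu)_i=\sum_ja_{i,j}p_j(f_i-f_j)$ and $\sum_{i,j}a_{i,j}p_j\|f_i\|^2=\sum_{i,j}a_{i,j}p_j\|f_j\|^2$. Hence
$$E:=\operatorname{Re}\langle u,Lu\rangle=\tfrac12\sum_{i,j}a_{i,j}p_j\|f_i-f_j\|^2 .$$
Node 1 is joined to every node by a path with fewer than $n$ edges, so
$$|u^\perp|^2\le|u-p\otimes f_1|^2\le\max_i\|f_i-f_1\|^2\le n\sum_{i,j}a_{i,j}\|f_i-f_j\|^2\le E/\mu .$$
By the Cauchy–Schwarz inequality and (1), $\|(Lu)_i\|^2\le d_ip_i\sum_ja_{i,j}p_j\|f_i-f_j\|^2$. Since $Lu\in\mathcal D$, it follows that $|Lu|^2\le2nE\le2n|u^\perp||Lu|$. □

The second lemma says that fast modes cannot imitate a constant for long, however large their amplitudes are. It is an elementary estimate in the spirit of Turán's power sum method [10].

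**Lemma 2.2.** Let $F$ be a linear operator on a complex space of dimension at most $N$, all of whose eigenvalues have real part at least $\beta>0$. Let $g(t)=Ce^{-Ft}\xi$, where $C$ is a linear map into $\mathbb C^m$. If $\ell\ge N\ln(50N)/\beta$, then for every $\theta$,
$$\|g(t)\|\le\tfrac1{40}\max_{[\theta,\theta+\ell]}\|g\|\qquad\text{for all }t\ge\theta+\ell .$$

*Proof.* Let $h=\ell/N$. The eigenvalues of $e^{-Fh}$ have modulus at most $1/(50N)$. Multiply the characteristic polynomial of $e^{-Fh}$ by a power of the variable to obtain $X^N+c_1X^{N-1}+\dots+c_N$. Then
$$\sum_j|c_j|\le\Big(1+\frac1{50N}\Big)^N-1\le e^{1/50}-1<\frac1{40}.$$
The Cayley–Hamilton theorem gives $g(t)=-\sum_{j=1}^Nc_jg(t-jh)$. Apply this identity successively on the intervals $[\theta+\ell+kh,\ \theta+\ell+(k+1)h]$, $k=0,1,\dots$ □

## 3. PROBLEM FORMULATION

This section states the computation and verification tasks, and then rewrites the least squares condition in local form.

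### 3.1. Distributed linear equation

Consider
$$Ax=b,\qquad A=[A_1,\dots,A_n]\in\mathbb R^{m\times q},\qquad b=\sum_{i=1}^nb_i,\tag{2}$$
where $A_i\in\mathbb R^{m\times q_i}$ and $x$ has blocks $x_i\in\mathbb R^{q_i}$. No assumption is made on $r=\operatorname{rank}A$.

A vector $x$ is a least squares solution if and only if $A^{\mathrm T}(Ax-b)=0$. All least squares solutions have the same residual $z_0=Ax-b$, and we put $\rho=\|z_0\|$. The integer
$$\nu=\operatorname{rank}A+\operatorname{rank}[A,b]$$
equals $2r$ if (2) is solvable and $2r+1$ otherwise. It lies between $0$ and $\bar\nu=\min\{2m,2q+1\}$.

Agent $i$ knows $A_i$, $b_i$, $d_i$, $n$, and the common number $\underline p$, which can be computed from $n$. It must

- compute the block $x_i$ of a least squares solution;
- hold at each time a verdict on the solvability of (2), which is correct from some time on;
- change this verdict as few times as possible.

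For the following definition, fix the graph, the dimensions, an agent, and the initial condition. The data $\omega=(A,b_1,\dots,b_n)$ range over a Euclidean space.

**Definition 3.1.** A *verifier* is any map $V(t,\omega)$ with values in $\{\text{solvable},\text{unsolvable}\}$. It is *robust* if, for every $\omega$ and every $T$, there are a time $t\ge T$ and a neighborhood of $\omega$ on which $V(t,\cdot)$ is constant and equal to the correct answer for $\omega$.

**Remark 3.2.** A verifier may use all the data, and the neighborhood may be arbitrarily small. The definition covers any rule that reads the sign of a quantity depending continuously on $\omega$, provided that this sign is eventually strict and correct. It excludes rules that rely on exact zero tests.

### 3.2. Problem transformation

Let $\overline A=\operatorname{diag}\{A_1,\dots,A_n\}$ and $\overline b=[b_1^{\mathrm T},\dots,b_n^{\mathrm T}]^{\mathrm T}$. Following [15], we split the residual among the agents by means of a variable $y\in\mathbb R^{nm}$:
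$$z=\overline Ax-\overline b-Ly.\tag{3}$$
For all $x$ and $y$,
$$\sum_iz_i=Ax-b.\tag{4}$$
The next lemma is the directed counterpart of [15, Lemma 3.3].

**Lemma 3.3.** A vector $x$ is a least squares solution of (2) if and only if there is a $y$ for which $Lz=0$ and $\overline A^{\mathrm T}z=0$. In that case $z=p\otimes z_0$.

*Proof.* By (4), $Lz=0$ is equivalent to $z=p\otimes(Ax-b)$. For every $x$, some $y$ achieves this, since $\overline Ax-\overline b-p\otimes(Ax-b)\in\mathcal D$. For such $z$, the $i$th block of $\overline A^{\mathrm T}z$ is $p_iA_i^{\mathrm T}(Ax-b)$. □

## 4. DISTRIBUTED ALGORITHM

This section presents the algorithm and the verification rule, proves their properties, and establishes the matching lower bound.

Let $\varepsilon=\mu^2/(8n)$. Agent $i$ transmits $y_i,v_i\in\mathbb R^m$ and runs, from an arbitrary initial condition,
$$
\begin{aligned}
z_i&=A_ix_i-b_i-d_iy_i+\sum_ja_{i,j}y_j,\\
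\dot x_i&=-A_i^{\mathrm T}z_i,\\
\dot y_i&=z_i-v_i,\\
\dot v_i&=\varepsilon(z_i-v_i)-d_iv_i+\sum_ja_{i,j}v_j .
\end{aligned}\tag{5}
$$

For verification, define the following constants, none of which depends on the data:
$$N=2nm,\quad W=N\ln(50N),\quad K=40mW,\quad t_0=\frac{5mW}{\mu}+\frac{10}{\mu\underline p},\quad t_k=2^kt_0 .\tag{6}$$
At each time $t_k$, $k\ge1$, agent $i$ evaluates
$$M_k=\max_{t_{k-1}\le t\le t_k}\|z_i(t)\|,\qquad\psi_k=\|z_i(t_k)\|-\tfrac12M_k-e^{-t_k}.\tag{7}$$
We omit the index $i$ from these private quantities.

**Verification rule.** Start with the verdict "solvable" and with $\tau=0$. At each time $t_k$, $k\ge1$:

- Set the verdict to "unsolvable" if $\psi_k>0$ and $t_k>K\tau$, and to "solvable" otherwise. Keep it on $[t_k,t_{k+1})$.
- If the verdict has just changed from "unsolvable" to "solvable", call this a *retraction* and set $\tau=t_k$.

**Remark 4.1.** The agent says "unsolvable" when its local residual stalls, unless it has recently retracted. Out-degree weights are the device used in push-sum averaging [4]. Applying the Laplacian to the output of an integrator, so that no initialization is needed, is known from dynamic average consensus and self-healing optimization [2, 5]. Used alone, it lets the integrator drift. Here $v$ removes the drift.

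A compact form of the residual dynamics is obtained with $w=(2/\mu)Lv$ and $\xi=(z,w)$. From (3) and (5),
$$\dot\xi=-H\xi,\qquad H\begin{bmatrix}z\\ w\end{bmatrix}=\begin{bmatrix}(\overline A\,\overline A^{\mathrm T}+L)z-\frac\mu2w\\[2pt]-\frac{\mu}{4n}Lz+\varepsilon w+Lw\end{bmatrix}.\tag{8}$$
We regard $H$ as an operator on $\mathcal X=\mathbb C^{nm}\times\mathcal D$ with the product inner product. Note that $\dim\mathcal X\le N$. Put
$$S\xi=\sum_iz_i,\qquad\xi^\perp=(z^\perp,w),\qquad Q(\xi)=\operatorname{Re}\langle\xi,H\xi\rangle .$$
Then $|\xi|^2=\|S\xi\|^2+|\xi^\perp|^2$, and $\frac{\mathrm d}{\mathrm dt}|\xi|^2=-2Q(\xi)$ along (8).

Let $\Lambda=\max_i\|A_i\|^2$. If $A\ne0$, let $\sigma$ be the least positive eigenvalue of $\sum_ip_iA_iA_i^{\mathrm T}$, so that $\sigma\le\Lambda$, and define
$$\gamma=\min\Big\{\frac\sigma2,\ \frac{\mu\sigma}{6\Lambda}\Big\}.$$
If $A=0$, let $\gamma=\mu/2$. In both cases $\gamma<1$. The agents do not know $\gamma$.

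**Lemma 4.2.** For all $\xi\in\mathcal X$,
$$Q(\xi)\ge\sum_i\frac{\|A_i^{\mathrm T}z_i\|^2}{p_i}+\frac\mu2|\xi^\perp|^2 .\tag{9}$$
The operator $H$ vanishes on the $(m-r)$-dimensional space $\mathcal N=\{(p\otimes f,0):A^{\mathrm T}f=0\}$. The space $\mathcal N^\perp=\{\xi:S\xi\in\operatorname{range}A\}$ is invariant under $H$, and $Q(\xi)\ge\gamma|\xi|^2$ on it. In particular, every nonzero eigenvalue of $H$ has real part at least $\gamma$.

*Proof.* Since $w\in\mathcal D$, Lemma 2.1 shows that the off-diagonal blocks in (8) contribute at least $-\mu|z^\perp||w|$ to $Q(\xi)$. The diagonal blocks contribute at least
$$\sum_i\|A_i^{\mathrm T}z_i\|^2/p_i+\mu|z^\perp|^2+\mu|w|^2 .$$
This gives (9).

Clearly $H\mathcal N=0$. The description of $\mathcal N^\perp$ follows from $\langle(p\otimes f,0),\xi\rangle=f^*S\xi$. Invariance follows from $SH\xi=\sum_iA_iA_i^{\mathrm T}z_i\in\operatorname{range}A$.

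Let $\xi\in\mathcal N^\perp$ and $f=S\xi$. If $A=0$, then $f=0$ and (9) suffices. Otherwise, $\sum_ip_iA_iA_i^{\mathrm T}$ has the same range as $A$, and $p_if=z_i-z_i^\perp$. Therefore
$$\sigma\|f\|^2\le\sum_ip_i\|A_i^{\mathrm T}f\|^2\le2\sum_i\frac{\|A_i^{\mathrm T}z_i\|^2}{p_i}+2\Lambda|z^\perp|^2 .$$
Consequently
$$|\xi|^2\le\frac2\sigma\sum_i\frac{\|A_i^{\mathrm T}z_i\|^2}{p_i}+\frac{3\Lambda}\sigma|\xi^\perp|^2\le\frac{Q(\xi)}\gamma.\qquad\square$$

Although $H$ has $(2n-1)m$ eigenvalues, the next lemma shows that at most $r$ of the nonzero ones are slow, and that every agent sees the size of a slow motion accurately. For $\alpha>0$, let $\mathcal X_\alpha$ be the sum of the generalized eigenspaces of $H$ for the eigenvalues with real part at most $\alpha$.

**Lemma 4.3.**

1) If $\alpha<\mu/(4m)$, then at most $r$ eigenvalues of $H$ have real part in $(0,\alpha]$.

2) Let $\alpha\le\mu\underline p/(800m)$, and let $\xi(t)=(z(t),w(t))$ solve (8) with $\xi(0)\in\mathcal X_\alpha$. Then, with $s=p_i|\xi(0)|$,
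$$0.85\,s\le\|z_i(t)\|\le1.05\,s\qquad\text{for }0\le t\le1/(20m\alpha).$$

*Proof.* Let $\mathcal Y\subset\mathcal X_\alpha$ be an invariant subspace, and let $\xi\in\mathcal Y$ be a unit vector. Extend $\xi$ to an orthonormal basis of $\mathcal Y$. The values of $Q$ on this basis are nonnegative by (9), and their sum is the real part of the trace of $H|_{\mathcal Y}$. Hence
$$Q(\xi)\le\alpha\dim\mathcal Y.\tag{10}$$

1) Suppose that $\dim\mathcal X_\alpha>m$. By triangularization, $\mathcal X_\alpha$ has an invariant subspace of dimension $m+1$. This subspace contains a unit vector $\xi$ with $S\xi=0$. Then (9) and (10) give
$$\mu/2\le Q(\xi)\le(m+1)\alpha<\mu/2,$$
a contradiction. So $\dim\mathcal X_\alpha\le m$. The eigenvalue $0$ accounts for $m-r$ of these dimensions.

2) By (10) and $\dim\mathcal X_\alpha\le m$, we have $0\le Q(\xi)\le m\alpha|\xi|^2$ on $\mathcal X_\alpha$. On the stated time interval this gives
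$$0.95|\xi(0)|\le e^{-1/20}|\xi(0)|\le|\xi(t)|\le|\xi(0)| .$$
By (9), it also gives $|\xi^\perp|\le\sqrt{\underline p}\,|\xi|/20$ on $\mathcal X_\alpha$. Hence
$$0.95|\xi|\le\|S\xi\|\le|\xi|,\qquad\|z_i-p_iS\xi\|\le\sqrt{p_i}\,|\xi^\perp|\le p_i|\xi|/20 .$$
Thus $0.9\,p_i|\xi|\le\|z_i\|\le1.05\,p_i|\xi|$, and the claim follows. □

The key step is that a stall can end only if $H$ has an eigenvalue at the corresponding time scale. For $k\ge1$, define
$$\alpha_k=\frac1{20m\,t_{k+1}},\qquad\beta_k=\frac W{t_{k-1}} .$$
By (6),
$$\alpha_k\le\frac{\mu\underline p}{800m},\qquad\alpha_k<\beta_k\le\frac\mu{5m}.\tag{11}$$

**Lemma 4.4.** If $\psi_k>0$ and $\psi_{k+1}\le0$, then $H$ has an eigenvalue with real part in $(\alpha_k,\beta_k)$.

*Proof.* Suppose that $\psi_k>0$ and that there is no such eigenvalue. We show that $\psi_{k+1}>0$.

We have $\mathcal X=\mathcal X_{\alpha_k}\oplus\mathcal F$, where $\mathcal F$ is invariant and the eigenvalues of $H|_{\mathcal F}$ have real part at least $\beta_k$. Splitting the trajectory accordingly gives $z_i(t)=f(t)+g(t)$, with $f$ coming from $\mathcal X_{\alpha_k}$ and $g$ from $\mathcal F$. By (11) and Lemma 4.3, there is $s\ge0$ such that
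$$0.85\,s\le\|f(t)\|\le1.05\,s\qquad\text{on }[0,t_{k+1}].$$

The interval $[t_{k-1},t_k]$ has length $W/\beta_k$, and $\|g\|\le M_k+1.05s$ on it. Lemma 2.2 yields
$$\|g(t)\|\le(M_k+1.05s)/40\qquad\text{for }t\ge t_k.\tag{12}$$
Since $\psi_k>0$,
$$\tfrac12M_k+e^{-t_k}<\|z_i(t_k)\|\le1.05s+(M_k+1.05s)/40 .$$
Hence $0.475M_k+e^{-t_k}<1.08s$. It follows that $s>0$, $M_k<2.3s$, and $e^{-t_k}<1.08s$.

Now (12) gives $\|g(t)\|<0.09s$ for $t\ge t_k$. Therefore
$$0.76\,s\le\|z_i(t)\|\le1.14\,s\qquad\text{on }[t_k,t_{k+1}].$$
Since $t_k\ge10$, we also have $e^{-t_{k+1}}\le e^{-t_k}/10<0.11s$. Consequently $\psi_{k+1}\ge(0.76-0.57-0.11)s>0$. □

We can now state the main result. Put $\xi^\infty=(p\otimes z_0,0)$ and $R=|\xi(0)-\xi^\infty|$.

**Theorem 4.5.** Assume that $\mathcal G$ is fixed and strongly connected. For all data, every initial condition of (5), and every agent $i$, the following hold.

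1) The trajectory is bounded, and all equilibria of (5) are Lyapunov stable.

2) The trajectory converges exponentially to an equilibrium.

3) The limit $x^\infty$ of $x(t)$ is a least squares solution of (2), and
$$\|x(t)-x^\infty\|\le\frac{\sqrt\Lambda}{\gamma}Re^{-\gamma t},\qquad\|z_i(t)-p_iz_0\|\le Re^{-\gamma t}.$$

4) The vector $x^\infty$ is an exact solution if and only if $z_i(t)\to0$.

5) If (2) is solvable, the verdict of agent $i$ is correct for all $t\ge4W/\gamma$. If (2) is unsolvable, it is correct for all
$$t\ge\max\Big\{2t_0,\ \frac{320\,mW^2}\gamma,\ \frac4\gamma\ln\frac{3R+2}{\underline p\,\rho}\Big\}.\tag{13}$$

6) The verdict of agent $i$ changes at most $\operatorname{rank}A+\operatorname{rank}[A,b]$ times.

7) The rule is a robust verifier.

*Proof.* 1)–4) We have $\xi^\infty\in\mathcal N$. By (4),
$$S(\xi(0)-\xi^\infty)=Ax(0)-b-z_0\in\operatorname{range}A,$$
so $\xi(0)-\xi^\infty\in\mathcal N^\perp$. Lemma 4.2 gives $|\xi(t)-\xi^\infty|\le Re^{-\gamma t}$, which implies the estimate for $z_i$.

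Since $A_i^{\mathrm T}z_0=0$ for every $i$, we get $\|\dot x(t)\|\le\sqrt\Lambda Re^{-\gamma t}$. Integration gives the limit $x^\infty$ and the estimate for $x$. Passing to the limit in (4) gives $Ax^\infty-b=z_0$. This proves 3) and 4).

Next,
$$\frac{\mathrm d}{\mathrm dt}(z-v)=-\varepsilon(z-v)+\dot z+\frac\mu2w,$$
and $\dot z$ and $w$ tend to zero exponentially. So does $z-v=\dot y$. Thus $v$ and $y$ converge exponentially. The limit of a trajectory of an autonomous system is an equilibrium, which proves 2).

System (5) is affine and all its trajectories are bounded. Its transition matrix is therefore bounded on $[0,\infty)$, which proves 1).

5) We first record a property of retractions. Suppose that one occurs at $t_{j+1}$. The verdict at $t_j$ was "unsolvable", so $\psi_j>0$ and $t_j>K\tau$. The value of $\tau$ was not changed at $t_j$, so the condition $t_{j+1}>K\tau$ also held. Hence
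$$\text{a retraction at }t_{j+1}\text{ implies }\psi_j>0\text{ and }\psi_{j+1}\le0.\tag{14}$$
By Lemmas 4.4 and 4.2, this forces $\beta_j>\gamma$. Thus every retraction occurs before time $4W/\gamma$.

Let (2) be solvable. The verdict is correct on $[0,t_1)$. Let $t\ge4W/\gamma$ lie in $[t_k,t_{k+1})$ with $k\ge1$. Then $t_k-t_{k-1}=t_{k-1}>t/4\ge W/\gamma$. Since $z_0=0$, the trajectory $\xi$ lies in $\mathcal N^\perp$. Lemma 2.2 with $\beta=\gamma$ gives $\|z_i(t_k)\|\le M_k/40$. Hence $\psi_k<0$, and the verdict is "solvable".

Let (2) be unsolvable, and let $t$ satisfy (13). Then $t\in[t_k,t_{k+1})$ for some $k\ge1$, and $t_{k-1}>t/4$. By 3), $\|z_i\|$ differs from $p_i\rho$ by at most $Re^{-\gamma t_{k-1}}$ on $[t_{k-1},t_k]$. Since $e^{-t_k}\le e^{-\gamma t_{k-1}}$,
$$\psi_k\ge\tfrac12\big(p_i\rho-(3R+2)e^{-\gamma t_{k-1}}\big)>0 .$$
Moreover, $t_k>t/2\ge160mW^2/\gamma=K\cdot4W/\gamma>K\tau$. The verdict is therefore "unsolvable".

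6) By (14) and Lemma 4.4, a retraction at $t_{j+1}$ yields an eigenvalue of $H$ with real part in $(\alpha_j,\beta_j)$. Suppose that the next retraction occurs at $t_{k+1}$. The verdict at $t_k$ was "unsolvable", so $t_k>Kt_{j+1}$. Therefore
$$\beta_k=\frac{2W}{t_k}<\frac{2W}{Kt_{j+1}}=\alpha_j .$$
Thus different retractions give disjoint intervals. By (11), all these intervals lie in $(0,\mu/(5m)]$. By Lemma 4.3, there are at most $r$ retractions.

The verdict starts at "solvable" and, by 5), ends at the correct answer. So it changes at most $2r$ times if (2) is solvable, and at most $2r+1$ times otherwise.

7) The times $t_k$ do not depend on the data $\omega$, and each $\psi_k$ is continuous in $\omega$.

If $\omega$ is solvable, the proof of 5) gives $\psi_k<0$ for all large $k$. For each such $k$, the verdict at $t_k$ is "solvable" on a neighborhood of $\omega$.

If $\omega$ is unsolvable, there is $j_0\ge1$ with $\psi_j>0$ for all $j\ge j_0$. Take any $k$ with $t_k>Kt_{j_0}$. On a neighborhood of $\omega$, the numbers $\psi_{j_0},\dots,\psi_k$ remain positive. There, by (14), no retraction occurs in $[t_{j_0},t_k]$. Hence $t_k>K\tau$, and the verdict at $t_k$ is "unsolvable". □

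The next theorem shows that the count in part 6) cannot be lowered, and that the times in part 5) must depend on the data.

**Theorem 4.6.** Let $V$ be any robust verifier.

1) For every $j\in\{0,\dots,\bar\nu\}$, there are data with $\operatorname{rank}A+\operatorname{rank}[A,b]=j$ on which $V$ changes at least $j$ times.

2) Let $T>0$. For every $A$ with $r<m$, there is a right-hand side for which (2) is unsolvable and $V$ is wrong at some time $t\ge T$. For every $b\ne0$, there is a matrix $A$ for which (2) is solvable and $V$ is wrong at some time $t\ge T$.

*Proof.* 1) We claim that, if $\nu(\omega)<\bar\nu$, every neighborhood of $\omega$ contains some $\omega'$ with $\nu(\omega')=\nu(\omega)+1$.

If $\nu(\omega)=2r$, then $r<m$. Add to $b_1$ a small vector outside $\operatorname{range}A$.

If $\nu(\omega)=2r+1$, then $r<q$. Choose a unit vector $u\in\ker A$, and replace $A$ by $A'=A+\delta bu^{\mathrm T}$ with small $\delta>0$. Then $A'u=\delta b$, and $A'$ agrees with $A$ on the vectors orthogonal to $u$. So $\operatorname{range}A'=\operatorname{range}[A,b]$ and $\nu(\omega')=2r+2$. This proves the claim.

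Start from $\omega_0=0$. Robustness gives a time $s_0$ and an open set $O_0\ni\omega_0$ on which $V(s_0,\cdot)$ is "solvable". Given $\omega_l$, $s_l$ and $O_l$ with $\nu(\omega_l)=l<j$, choose $\omega_{l+1}\in O_l$ with $\nu(\omega_{l+1})=l+1$. Robustness gives a time $s_{l+1}>s_l$ and an open set $O_{l+1}\subset O_l$ containing $\omega_{l+1}$, on which $V(s_{l+1},\cdot)$ is the correct answer for $\omega_{l+1}$.

The point $\omega_j$ lies in all the sets $O_0,\dots,O_j$. Its verdict at $s_l$ is thus "solvable" for even $l$ and "unsolvable" for odd $l$.

2) Apply Definition 3.1 to the data with matrix $A$ and all $b_i=0$. Every neighborhood contains unsolvable data with the same matrix. Then apply it to data with zero matrix and right-hand side $b\neq0$. Every neighborhood contains solvable data with the same right-hand side and a matrix $\delta bu^{\mathrm T}$. □

**Remark 4.7.** On an undirected graph, $nz_i(t)\to Ax^\infty-b$. So parts 1)–4) of Theorem 4.5 give the four conclusions of [15, Theorem 4.4] for algorithm (5). On an unbalanced graph, agent $i$ can find $p_i$ from a scalar copy of (5) with $A_j=0$ and $b_j=-1/n$ for all $j$, since its local residual then tends to $p_i$. The verdict does not need $p_i$.

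**Remark 4.8.** The rule never announces that its verdict is final. A verifier that keeps a default verdict until it announces a final answer changes at most once. Since $\bar\nu\ge2$, Theorem 4.6 shows that such a verifier cannot be robust.

**Remark 4.9.** Part 6) does not follow from exponential convergence by comparing $\|z_i(t)\|$ with a prescribed positive threshold function. Take $m=1$, $A=0$, all $b_j=0$, and an undirected path with end node 1. The matrix $L_n$ has $n-1$ distinct positive eigenvalues $\eta$, and their eigenvectors $u$ satisfy $u_1\ne0$.

For each such pair, substitution shows that (8) has a solution with $z(t)=e^{-\lambda t}u$ and $w=2(\eta-\lambda)z/\mu$, where $\lambda-\sqrt{\varepsilon\lambda}=\eta$. These $n-1$ exponents are real and distinct. A suitable initial condition therefore gives $z_1$ any prescribed values at any $n-1$ instants. Every such threshold rule can thus be made to change at least $n-2$ times. Here $\nu=0$, so the rule of Theorem 4.5 never changes.

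## 5. NUMERICAL EXAMPLE

The following example can be evaluated in closed form and attains the bound of Theorem 4.5. Let $\mathcal G$ be connected and undirected, let $m=2$, and take
$$A_i=\begin{bmatrix}\sqrt\lambda\\0\end{bmatrix},\qquad b_i=\begin{bmatrix}1\\ \delta\end{bmatrix},\qquad\lambda=\frac1{10t_0},$$
for all $i$, with zero initial condition. We consider (i) $\delta=0$ and (ii) $\delta=0.01$.

All agents follow the same trajectory, so $Ly=Lv=0$ and
$$\|z_i(t)\|=\big(e^{-2\lambda t}+\delta^2\big)^{1/2}.$$
In both cases, the values at $t_0,\dots,t_4$ are $0.905$, $0.819$, $0.670$, $0.449$ and $0.202$ to three decimals. Since $t_0>10^3$, the term $e^{-t_k}$ is negligible. Hence $\psi_1,\psi_2,\psi_3>0$ and $\psi_4<0$. Each agent says "unsolvable" at $t_1$ and retracts at $t_4$.

In case (i), the equation is solvable and $\nu=2$. For $k\ge4$ we have $\|z_i(t_k)\|/M_k\le e^{-0.8}<1/2$. There is no further change, so the total is two.

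In case (ii), the equation is unsolvable and $\nu=3$. For all $t_k>Kt_4$, the term $e^{-2\lambda t}$ is negligible on $[t_{k-1},t_k]$, and $\psi_k$ is close to $\delta/2$. The verdict returns to "unsolvable" and stays there, so the total is three.

## 6. CONCLUSIONS

On a fixed strongly connected digraph whose agents know the network size and their out-degrees, a column-partitioned linear equation can be solved in the least squares sense at an exponential rate from any initial condition. By watching only its own residual, each agent reaches the correct verdict in finite time with at most $\operatorname{rank}A+\operatorname{rank}[A,b]$ changes. No robust verifier has a smaller worst-case count, even with access to all the data.

The time bounds are not claimed to be optimal. Their network-dependent constants are polynomial in $n$ when $\underline p=1/n$, but grow like $n^{O(n)}$ when only $\underline p=n^{-n}$ is available. Switching networks are not covered.
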